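# Radial Inscribed Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grimmer's radial subgradient method minimizes a lower-semicontinuous convex function to relative accuracy $\epsilon$ in $O(D^2/(R^2\epsilon^2))$ iterations. Here $D$ is the distance to a minimizer and $R$ is the radius of a ball about the starting point on which the function is nonpositive. We replace this ball by an arbitrary unknown ellipsoid with semi-axes $r_1\le\dots\le r_n$. A deterministic method, with the same line search and subgradient per iteration, needs only $O\big(1+\sum_j\log_+(D/(\epsilon\sqrt j\,r_j))\big)$ iterations. A sharper form of the bound has leading constant one and allows ellipsoids that do not contain the starting point. For every centered ellipsoid, the sum without its first term is also a lower bound up to absolute constants, even for randomized methods that know the ellipsoid. The price is an explicit convex subproblem at each iteration.

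## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower-semicontinuous and convex, and suppose a point $x_0$ interior to its domain is available. No Lipschitz or smoothness condition is imposed. After a translation and a shift of values, $x_0=0$ and $f(0)<0$. Write $f^*=\inf f$. A point $x$ has *relative accuracy* $\epsilon$ if $f(x)\le(1-\epsilon)f^*$. Throughout, $\mathbb B$ is the Euclidean unit ball, logarithms are natural, and $\log_+=\max\{0,\log\}$.

Building on Renegar [15], Grimmer [7] solved this problem through the following function, which is evaluated by a line search.

**Definition 1.1** ([7]). For $z<0$, the *radial reformulation* of level $z$ is
$$\gamma_z(x)=\inf\{\gamma>0\mid \gamma f(x/\gamma)\le z\}.$$

His iteration bound is proportional to $1/R^2$, where $R=\sup\{r\mid f\le0\text{ on }r\mathbb B\}$. One thin direction of the set $\{f\le0\}$, or a starting point near its boundary, therefore inflates the whole bound. We show that a thin direction need only cost an additive logarithm, and that the distance from $x_0$ to the boundary need not appear. Our method is driven by the following quantity.

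**Definition 1.2.** An ellipsoid $E$ with center $u$ is *admissible* if all its semi-axes $\ell_j$ lie in $(0,1]$. Its *cost* is
$$\Phi(E)=\|u\|^2+64\sum_j\log(1/\ell_j).$$
For a polyhedron $C$ with nonempty interior, $\Phi(C)$ is the least cost of an admissible ellipsoid in $C$. A minimizer, which exists by compactness, is called a *cheapest ellipsoid* in $C$.

The method keeps a cone of rays in $\mathbb R^{n+1}$ that may still meet the epigraph at a lower level. It searches along the ray through the center of a cheapest ellipsoid. Its only input is a tolerance $\eta\in(0,1)$.

> **Algorithm 1** (Radial Inscribed Ellipsoid Method)
>
> 1. Set $x_0=0$ and $z_0=f(x_0)$, and choose $\zeta_0\in\partial\gamma_{z_0}(x_0)$.
> 2. Set $\lambda=\eta/(|z_0|\,\|\zeta_0\|)$ and $C_0=\mathbb R^n\times[0,\infty)$.
> 3. **For** $i=0,1,\dots$:
>    - Set $C_{i+1}=\{(x,s)\in C_i\mid\langle\zeta_i,\ \lambda|z_i|x-sx_i\rangle\le0\}$.
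>    - **If** $\zeta_i=0$ or $\operatorname{int}C_{i+1}=\emptyset$, return the best iterate.
>    - Let $(\tilde x,-\lambda\tilde z)$ be the center of a cheapest ellipsoid in $C_{i+1}$.
>    - **If** $\gamma_{\tilde z}(\tilde x)=0$, report that $f$ is unbounded along $\tilde x$ and stop.
>    - Set $(x_{i+1},z_{i+1})=(\tilde x,\tilde z)/\gamma_{\tilde z}(\tilde x)$ and choose $\zeta_{i+1}\in\partial\gamma_{z_{i+1}}(x_{i+1})$.

We assume $\zeta_0\ne0$, since otherwise $x_0$ is optimal. Each center is interior to $C_0$, so $\tilde z<0$. As in [7], an iteration uses one radial line search and one subgradient, every iterate is feasible, and nothing is projected onto the domain of $f$.

Our general guarantee compares the method with every ellipsoid in every sublevel set.

**Theorem 1.3.** Let $t<0$, and suppose $f\le t$ on an ellipsoid with center $c$ and semi-axes $\rho_1,\dots,\rho_n>0$. Then for every $\sigma>0$, some iteration
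$$i\le\frac{\|c\|^2+\lambda^2t^2}{\sigma^2}+64\sum_{j=1}^n\log_+\frac{\sigma}{\rho_j}+32\log\Big(2+\frac{2\|c\|^2}{\lambda^2t^2}\Big)$$
of Algorithm 1 either reports unboundedness or has $f(x_i)\le t$.

**Corollary 1.4.** For every $\eta$, Algorithm 1 correctly reports unboundedness, or returns a minimizer, or runs forever with $\lim_{k\to\infty}\min_{i\le k}f(x_i)=f^*$.

To state rates, fix any $\hat f<0$ for which $\hat X=\{f\le\hat f\}$ is nonempty, and let $D=\operatorname{dist}(x_0,\hat X)$. The next theorem is our main result.

**Theorem 1.5.** Suppose $f\le0$ on an ellipsoid with center $y$ and semi-axes $r_1,\dots,r_n>0$. Let $\eta\le\epsilon<1$ and $D_\epsilon=(1-\epsilon)D+\epsilon\|y\|$. Then for every $r>0$, some iteration
$$i\le\Big(1+\frac{\eta^2}{\epsilon^2}\Big)\frac{D_\epsilon^2}{r^2\epsilon^2}+64\sum_{j=1}^n\log_+\frac r{r_j}+64\log_+\frac{2D_\epsilon\|\zeta_0\|}{\eta}$$
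either reports unboundedness or has $f(x_i)\le(1-\epsilon)\hat f$.

The method is not told $D$, $\hat f$, $r$ or the ellipsoid. The radius $R$ is absent from the bound, and $\zeta_0$ is just a subgradient of $f$ at $x_0$ divided by $|f(x_0)|$. Optimizing over $r$ gives a closed form. For $r_1\le\dots\le r_n$, define
$$G(a)=\sum_{j=1}^n\log_+\frac{a}{\sqrt j\,r_j}.$$

**Corollary 1.6.** If the ellipsoid is centered at $x_0$ and $\eta=\epsilon/2$, then the conclusion of Theorem 1.5 holds for some $i\le256\,(1+G(D/\epsilon))$.

For lower bounds we allow a stronger oracle. A *ray query* at $x$ returns $\gamma_z(x)$ and an element of $\partial\gamma_z(x)$ for every $z<0$. It also returns the value of $f$, and a subgradient where one exists, at every point of the ray $\{tx\mid t\ge0\}$.

Let $K=-K$ be a convex body. Let $\mathcal F(K,D)$ consist of the functions satisfying our standing assumptions that are nonpositive on $K$ and have a minimizer of norm at most $D$.

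**Theorem 1.7.** Let $0<\epsilon\le1/4$. Suppose a randomized method, which may know $K$, $D$ and $\epsilon$, makes at most $T$ ray queries. Suppose it reaches relative accuracy $\epsilon$ with probability at least $2/3$ for every $f\in\mathcal F(K,D)$ and every choice of subgradients by the oracle.

(a) If $K$ is an ellipsoid with semi-axes $r_1\le\dots\le r_n$, then
$$\sum_{j=2}^n\log_+\frac{D}{\epsilon\sqrt j\,r_j}\le10^6\,(T+1).$$

(b) In general, if $K$ has inradius $R_K$, then $K$ contains a centered ellipsoid for which
$$G(D/\epsilon)=O\Big((T+1)\log(T+2)+\log_+\frac D{\epsilon R_K}\Big),$$
with an absolute implied constant.

So a single method is optimal for every centered ellipsoid, up to a constant factor and the first term of $G$. When $r_1=r_2$ or $\epsilon\le Dr_1/r_2^2$, that term is at most $\log2$ plus twice the second term, and $1+G(D/\epsilon)$ is the exact order of the complexity. By (b), knowing any other symmetric body saves at most a logarithmic factor and one additive logarithm. We have not optimized the numerical constants, and we claim no lower bound for nonsymmetric bodies.

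### 1.1 Comparison to Previous Results

In our notation, the rates of [7] are as follows.

**Theorem 1.8** (Grimmer [7, Theorems 1.4 and 1.5]). Suppose $f$ takes the value $\hat f$. Given $\epsilon$, the radial subgradient method detects unboundedness or reaches $f(x_i)\le(1-\epsilon)\hat f$ within $\lceil\frac43D^2/(R^2\epsilon^2)\rceil$ iterations. If $\hat f=f^*$ is given, $\lceil D^2/(R^2\epsilon^2)\rceil$ iterations suffice.

Apply Theorem 1.5 to the ball $R\mathbb B$ with $r=R$. The choice $\eta=\epsilon/2$ gives at most
$$\frac54\,\frac{D^2}{R^2\epsilon^2}+64\log_+\frac{4D}{R\epsilon}.$$
The choice $\eta=\epsilon^2$ gives leading coefficient $(1+\epsilon^2)(1-\epsilon)^2\le1$ without knowledge of $f^*$.

For other ellipsoids the exponent of $\epsilon$ improves. Write $\chi=D/(R\epsilon)$.

- If $r_j=Rj^\alpha$ with $\alpha>0$, Corollary 1.6 gives $O_\alpha(1+\chi^{2/(1+2\alpha)})$ iterations in every dimension, against $\chi^2$ in Theorem 1.8.
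- If $f\le0$ on $\{x\mid\|Ax\|\le1\}$ for an unknown invertible $A$, then $r_j\ge\sqrt j/\|A\|_F$. Hence $O(1+D\|A\|_F/\epsilon)$ iterations suffice, against $D^2\|A\|^2/\epsilon^2$.

Later radial methods [8, 17] treat nonconvex problems, exploit smoothness and growth, and allow one reference point per constraint. Their guarantees for general convex problems are still of order $1/\epsilon^2$ and governed by a smallest radius.

Cutting-plane methods [12, 18] need a number of queries of order $n$ times a logarithm. Rodomanov and Nesterov [16] combined the subgradient and ellipsoid methods. The preprint [14] uses a regularized determinant to obtain the optimal transition between the two regimes for Euclidean Lipschitz functions. This corresponds to equal semi-axes, where we claim no new order of magnitude. Gladin [5] replaces $n$ by a dimension that is found adaptively. In the first example above, a bound in terms of $n$ and $R$ alone is of order $\chi^2$ for large $n$. A subspace outside which the subgradients are negligible can need dimension of order $\chi^{1/\alpha}$. Our exponent is smaller than both.

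Bullins, Guzmán, Martínez-Rubio and Molina [2] bound the complexity of Lipschitz minimization, for a known domain and a known symmetric set of subgradients, by sequential fat-shattering dimensions. Their general strategy takes exponential time. Efficient methods for $\ell_p$ geometries appear in [10, 11]. Those rates are tight up to logarithmic factors. Here the geometry and the distance are unknown, the function is not Lipschitz, and no logarithmic factor is lost for ellipsoids.

Several ingredients are borrowed.

- Cutting through the center of a largest inscribed ellipsoid is due to Tarasov, Khachiyan and Erlikh [18].
- Restricted to unit balls, $\Phi$ is the potential of the online maximum-margin version [9] of the perceptron bound [13].
- Similar sums of a squared norm and a log-determinant occur in confidence-weighted learning [3] and Gaussian margin machines [4].
- Passing to a cone follows [15]. It is used in [6] to remove step sizes.
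- Our lower bound combines nested functions in the style of [12] with the bit-revealing argument of [1], made homogeneous so as to resist ray queries.

The main new step is Lemma 3.1. It shows that every cut raises the combined potential by a full unit, whatever the shape of the current ellipsoid.

The improvement is in the number of line searches and subgradients. Algorithm 1 stores its subgradients and solves the program in Proposition 2.4, so an iteration takes more arithmetic and memory than a subgradient step.

## 2 Preliminaries

We use the following facts about the radial reformulation.

**Proposition 2.1** ([7, Propositions 2.2–2.4]). For $z<0$, the function $\gamma_z$ is finite, convex and $1/R$-Lipschitz. If $\gamma_z(x)=0$, then $f(tx)\to-\infty$ as $t\to\infty$. Moreover, $\partial\gamma_{z_0}(0)=\partial f(0)/|z_0|$.

The next lemma shows that the cuts remove no point of lower level.

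**Lemma 2.2.** Every iterate has $f(x_i)\le z_i<0$. If $f(x)\le t<z_i$, then
$$\Big\langle\zeta_i,\ \frac{z_i}{t}x-x_i\Big\rangle\le\frac{z_i}t-1<0.\tag{1}$$
In particular, $\zeta_i\ne0$ and $(x,\lambda|t|)$ satisfies the inequality added to $C_i$.

*Proof.* Directly from the definition, $\gamma_{z_0}(0)=1$ and $\gamma_{\alpha z}(\alpha x)=\alpha\gamma_z(x)$ for $\alpha>0$. Thus $\gamma_{z_i}(x_i)=1$ for all $i$, and lower semicontinuity gives $f(x_i)\le z_i$. With $\alpha=z_i/t$ we have $\alpha f(x)\le z_i$, so $\gamma_{z_i}(\alpha x)\le\alpha$. The subgradient inequality now gives (1). Multiplying (1) by $\lambda|t|$ gives the last claim. ∎

To connect our two forms of the bound, define
$$\Lambda(a)=\inf_{r>0}\Big\{\frac{a^2}{r^2}+\sum_{j=1}^n\log_+\frac r{r_j}\Big\}.$$

**Lemma 2.3.** For $a>0$ and $k\ge1$, we have $G(a)\le\Lambda(a)\le2+3G(a)$ and $\Lambda(ka)\le k^2\Lambda(a)$.

*Proof.* The last inequality is immediate. Since $x^m/m!\le e^x$ for $x\ge0$, we have $\sum_j\log_+(a/(r\sqrt j))\le a^2/(2r^2)$. Together with $\log_+(xy)\le\log_+x+\log_+y$, this gives $G\le\Lambda$.

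Let $m$ be the number of indices with $\sqrt j\,r_j\le a$. These are the first $m$ indices. If $m=0$, the choice $r=a$ gives $\Lambda(a)\le1$. Otherwise
$$G(a)=A+\frac12\log\frac{m^m}{m!},\qquad A=\sum_{j=1}^m\log\frac a{\sqrt m\,r_j},\tag{2}$$
and every term of $A$ is nonnegative. The radius $r=a/\sqrt{m+1}$ is smaller than $r_j$ for $j>m$, so $\Lambda(a)\le m+1+A$. Finally, $m^m/m!\ge2^{m-1}$ gives $m-1\le3(G(a)-A)$. ∎

The subproblem does not involve $f$, and its size is bounded in terms of the iteration count alone.

**Proposition 2.4.** Let $C=\{v\mid\langle a_j,v\rangle\ge0,\ j=0,\dots,k\}$ have nonempty interior, and let $Y=\operatorname{span}\{a_j\}$. The center of a cheapest ellipsoid in $C$ is obtained from the convex program
$$\min\big\{\|u\|^2-64\log\det L\ \big|\ 0\prec L\preceq I,\ \ \|La_j\|\le\langle a_j,u\rangle\ \text{for all }j\big\}$$
over $u\in Y$ and symmetric operators $L$ on $Y$.

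*Proof.* Whether an ellipsoid $u+L\mathbb B$ lies in $C$ depends only on its projection onto $Y$. Put $\Sigma=LL^\top\preceq I$. Projection does not increase $\|u\|$, and it replaces $\Sigma$ by its compression $\Sigma_Y\preceq I$. By Fischer's inequality, $\det\Sigma\le\det\Sigma_Y\det\Sigma_{Y^\perp}\le\det\Sigma_Y$, so the cost does not increase. Conversely, an admissible ellipsoid in $Y$ extends at no cost by unit semi-axes along $Y^\perp$. ∎

## 3 Analysis of Convergence

For $E=u+L\mathbb B$, write $\|x\|_E=\|L^{-1}x\|$. Our key lemma says that every ellipsoid whose cost exceeds the optimum by less than one contains the optimal center in its interior.

**Lemma 3.1.** Let $E=u+L\mathbb B$ be a cheapest ellipsoid in a polyhedron $C$, and let $E'\subseteq C$ be admissible with center $u'$. If $\Delta=\Phi(E')-\Phi(E)<1$, then
$$\|u-u'\|_{E'}^2\le\Delta\qquad\text{and}\qquad\tfrac34\|\cdot\|_{E'}\le\|\cdot\|_E\le\tfrac43\|\cdot\|_{E'}.$$

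*Proof.* By polar decomposition, $E'=u+L(p+S\mathbb B)$ for a vector $p$ and a symmetric $S\succ0$. Put
$$H=S-I,\qquad Q=L^\top L,\qquad U=\ker(I-Q).$$
Admissibility means $Q\preceq I$ and $SQS\preceq I$. A unit vector $e\in U$ satisfies $Q\succeq ee^\top$, and hence $\|Se\|\le1$. Expanding $\|e+He\|^2\le1$, we obtain for every such $e$
$$\|He\|^2\le-2\langle e,He\rangle,\qquad\|Lp\|^2\ge\langle e,p\rangle^2.\tag{3}$$

In the coordinates $\xi=L^{-1}(x-u)$, each defining inequality of $C$ whose hyperplane touches $E$ reads $\langle w,\xi\rangle\ge-1$ with $\|w\|=1$. Call these $w$ *contact vectors*. Since $E'\subseteq C$, they satisfy $1+\langle w,p\rangle\ge\|Sw\|$.

*Step 1: an optimality condition.* Suppose a symmetric matrix $X$ satisfies
$$\langle w,Xw\rangle\le\langle w,p\rangle\ \text{ for all contact vectors }w,\qquad\langle e,Xe\rangle\le0\ \text{ for all unit }e\in U.\tag{4}$$
We claim that
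$$2\langle u,Lp\rangle\ge64\operatorname{tr}X.\tag{5}$$
Subtracting a small multiple of $I$ from $X$ and passing to the limit, we may assume that (4) holds strictly. Consider $E_t=u+L(tp+(I+tX)\mathbb B)$ for small $t>0$. Its slack at a contact vector is
$$1+t\langle w,p\rangle-\|w+tXw\|=t\big(\langle w,p\rangle-\langle w,Xw\rangle\big)+O(t^2)>0.$$
The finitely many other inequalities remain valid, so $E_t\subseteq C$.

Uniformly over unit vectors $\xi$,
$$\|L(I+tX)\xi\|^2=\langle\xi,Q\xi\rangle+2t\langle Q\xi,X\xi\rangle+O(t^2).$$
Near the unit sphere of $U$, the coefficient of $t$ is uniformly negative. Elsewhere, $\langle\xi,Q\xi\rangle$ is bounded away from $1$. Thus $E_t$ is admissible for small $t$. The derivative of $\Phi(E_t)$ at $t=0$ must then be nonnegative, which is (5).

*Step 2: the contact inequalities.* Define
$$\omega(h)=h-\log(1+h),\qquad F(s)=\tfrac12(s-1+\log s),\qquad\kappa=\frac1{4(1+\|p\|)},$$
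and put $W=F(S)+\kappa pp^\top$. Let $w$ be a contact vector and $\alpha=\langle w,p\rangle>-1$. Because $F$ is increasing and concave,
$$F(1+\alpha)\ge F(\|Sw\|)\ge F(\langle w,Sw\rangle)\ge\langle w,F(S)w\rangle.$$
Also
$$\omega(\alpha)=\int_0^\alpha\frac{s}{1+s}\,ds\ge\frac{\alpha^2}{2(1+|\alpha|)}\ge2\kappa\alpha^2.$$
Therefore $\alpha=F(1+\alpha)+\frac12\omega(\alpha)\ge\langle w,Ww\rangle$.

*Step 3: the unit bound on semi-axes.* We have $F(S)\preceq H$, and by (3) the quadratic form of $H$ is nonpositive on $U$. So the form of $W$ is nonpositive on $U\cap p^\perp$, and its restriction to $U$ has at most one positive eigenvalue.

If there is one, call it $\theta$ and let $e\in U$ be a corresponding unit eigenvector. Otherwise set $\theta=0$ and $e=0$. In both cases $X=W-\theta ee^\top$ satisfies (4). Put
$$a=\langle e,p\rangle,\qquad p_\perp=p-ae,\qquad\mu=-\langle e,He\rangle\ge0.$$
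Then $\theta=\langle e,We\rangle\le\kappa a^2-\mu$. Using (5) and (3),
$$
\begin{aligned}
\Delta&=\|Lp\|^2+2\langle u,Lp\rangle-64\operatorname{tr}\log S\\
&\ge a^2+64\big(\tfrac12\operatorname{tr}\omega(H)+\kappa\|p\|^2-\theta\big)\\
&\ge a^2+32\operatorname{tr}\omega(H)+64\kappa\|p_\perp\|^2+64\mu.
\end{aligned}\tag{6}
$$

*Step 4: locating the center.* The four terms in the last line of (6) are nonnegative, so each is less than $1$. Since $\omega(-1/4)$ and $\omega(1/3)$ both exceed $1/32$, we get $\frac34I\preceq S\preceq\frac43I$. This is the claimed comparison of norms.

Next, $|a|<1$ gives $64\kappa\ge16/(2+\|p_\perp\|)$. The third term then forces $\|p_\perp\|<1/2$, and so $64\kappa\ge6$.

Write $S^{-1}p=ae+q$, so that $Sq=p_\perp-aHe$. By (3), $\|He\|^2\le2\mu$. Hence
$$\|q\|^2\le\tfrac{16}9\big(2\|p_\perp\|^2+4\mu\big),\qquad\langle e,q\rangle=\langle e,Sq\rangle-\langle He,q\rangle=a\mu-\langle He,q\rangle.$$
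It follows that
$$
\begin{aligned}
\|u-u'\|_{E'}^2=\|ae+q\|^2&\le a^2+2\mu+2\|He\|\|q\|+\|q\|^2\\
&\le a^2+6\mu+\tfrac32\|q\|^2\\
&\le a^2+6\|p_\perp\|^2+17\mu\ \le\ \Delta.\qquad∎
\end{aligned}
$$

**Lemma 3.2.** If $\zeta_0,\dots,\zeta_{k-1}$ are nonzero and $C_k$ has nonempty interior, then $\Phi(C_k)\ge k+1$.

*Proof.* An ellipsoid lying on one side of a hyperplane through $u$ does not contain $u$ in its interior. By Lemma 3.1, cutting a polyhedron through the center of a cheapest ellipsoid therefore raises $\Phi$ by at least $1$.

The unit ball is cheapest in $\mathbb R^{n+1}$ and has cost $0$, so $\Phi(C_0)\ge1$. The $i$th cutting hyperplane contains the ray through $(x_i,\lambda|z_i|)$. For $i\ge1$, this ray contains the center of a cheapest ellipsoid in $C_i$ by construction. The same holds for $i=0$: translations parallel to $\mathbb R^n$ preserve $C_0$, so a cheapest center has the form $(0,s)$. ∎

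It remains to exhibit a cheap ellipsoid in the cone over a sublevel set.

**Lemma 3.3.** Let $\mathcal E\subset\mathbb R^n$ be an ellipsoid with center $c$ and semi-axes $\rho_j>0$. If a polyhedral cone $C$ contains $\mathcal E\times\{s\}$ with $s>0$, then $C$ has nonempty interior, and for every $\sigma>0$,
$$\Phi(C)\le1+\frac{\|c\|^2+s^2}{\sigma^2}+64\sum_j\log_+\frac\sigma{\rho_j}+32\log\Big(2+\frac{2\|c\|^2}{s^2}\Big).$$

*Proof.* Put $v=(c,s)/\sigma$. After scaling by $1/\sigma$ and shortening axes, we see that $C$ contains $v+A\mathbb B$. Here $A$ is an $(n+1)\times n$ matrix with zero last row and singular values $\min\{1,\rho_j/\sigma\}$. Define
$$M=\big[A\ \ \ v/\|v\|\big],\qquad u=\sqrt{1+\|v\|^{-2}}\;v.$$
If a linear form $\langle g,\cdot\rangle$ is nonnegative on $C$, then $\langle g,v\rangle\ge\|A^\top g\|$. Hence $\langle g,u\rangle\ge0$ and
$$\|M^\top g\|^2=\|A^\top g\|^2+\frac{\langle g,v\rangle^2}{\|v\|^2}\le\langle g,u\rangle^2.$$
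Thus $u+M\mathbb B\subseteq C$. Moreover,
$$\|u\|^2=1+\|v\|^2,\qquad|\det M|=\frac{s}{\sqrt{\|c\|^2+s^2}}\prod_j\min\{1,\rho_j/\sigma\}.$$
Since $MM^\top\preceq I+vv^\top/\|v\|^2$, at most one semi-axis exceeds $1$, and it is at most $\sqrt2$. Shortening it to $1$ adds at most $32\log2$ to $\|u\|^2-64\log|\det M|$, which gives the claim. ∎

**Remark 3.4.** The subproblems need only constant accuracy. Suppose the method uses the center $\tilde u$ of an admissible ellipsoid in $C_i$ whose cost is at most $\Phi(C_i)+\delta$, where $\delta<1/4$. Let $E$ and $E'$ be cheapest in $C_i$ and $C_{i+1}$, with centers $u$ and $u'$ and cost difference $\Delta$. If $\Delta<1$, two applications of Lemma 3.1 give
$$1\le\|\tilde u-u'\|_{E'}\le\|u-u'\|_{E'}+\|\tilde u-u\|_{E'}\le\sqrt\Delta+\tfrac{16}9\sqrt\delta.$$
Each cut thus raises $\Phi$ by at least $(1-2\sqrt\delta)^2$. All our iteration bounds hold after division by this number.

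### 3.1 Proof of Theorem 1.3

Let $B$ denote the stated bound. Suppose $x_0,\dots,x_{k-1}$ have been generated and all satisfy $f(x_i)>t$. Then $z_i>t$ for $i<k$. By Lemma 2.2, the vectors $\zeta_i$ are nonzero and $C_k$ contains $\mathcal E\times\{\lambda|t|\}$, where $\mathcal E$ is the given ellipsoid.

By Lemma 3.3, $C_k$ has nonempty interior. So the method either reports unboundedness or goes on to generate $x_k$. Lemmas 3.2 and 3.3 also give
$$k+1\le\Phi(C_k)\le B+1.$$
Hence $k\le B$. The first iteration that reports unboundedness or has $f(x_i)\le t$ therefore exists and has index at most $B$. ∎

### 3.2 Proof of Corollary 1.4

A report of unboundedness is correct by Proposition 2.1, so suppose none is made. Given $t\in(f^*,0)$, choose $x$ with $f(x)<t$, and choose $r>0$ with $f\le0$ on $r\mathbb B$. For small $\theta>0$, convexity gives $f\le t$ on the ball $(1-\theta)x+\theta r\mathbb B$. By Theorem 1.3, some iterate has $f(x_i)\le t$. Thus $\inf_if(x_i)=f^*$, whether the run is finite or infinite. ∎

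### 3.3 Proof of Theorem 1.5

Put $t=(1-\epsilon)\hat f$. We may assume $z_0>t$, since otherwise $i=0$ works. Let $\hat x\in\hat X$ have norm $D$, and let $\mathcal E$ be the given ellipsoid. By convexity, $f\le t$ on $(1-\epsilon)\hat x+\epsilon\mathcal E$. This ellipsoid has semi-axes $\epsilon r_j$, and its center $c$ satisfies $\|c\|\le D_\epsilon$.

Let $\alpha=z_0/\hat f<1-\epsilon$. Inequality (1), with $i=0$ and level $\hat f$, gives $\epsilon<1-\alpha\le\alpha\|\zeta_0\|D$. Since $\lambda|t|=\eta(1-\epsilon)/(\alpha\|\zeta_0\|)$, we obtain
$$\frac\eta{\|\zeta_0\|}\le\lambda|t|\le\frac\eta\epsilon D_\epsilon.$$
Consequently,
$$\|c\|^2+\lambda^2t^2\le\Big(1+\frac{\eta^2}{\epsilon^2}\Big)D_\epsilon^2\le2D_\epsilon^2,\qquad2+\frac{2\|c\|^2}{\lambda^2t^2}\le\Big(\frac{2D_\epsilon\|\zeta_0\|}\eta\Big)^2.$$
Now apply Theorem 1.3 with $\sigma=\epsilon r$. ∎

### 3.4 Proof of Corollary 1.6

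Assume $D>0$ and put $a=D/\epsilon$. Here $D_\epsilon\le D$ and $\|\zeta_0\|\le1/R\le1/r_1$. Taking the infimum over $r$ in Theorem 1.5 and applying Lemma 2.3 gives
$$i\le64\Lambda(a)+64\log_+\frac{4a}{r_1}\le64\big(2+3G(a)\big)+64\big(\log4+G(a)\big)\le256\big(1+G(a)\big).\qquad∎$$

## 4 Analysis of Optimality

Fix $K$, $D$, $\epsilon$ and a method as in Theorem 1.7, and put $a=D/(80\epsilon)$. Let $K^\circ=\{g\mid|\langle g,x\rangle|\le1\text{ for all }x\in K\}$. Both parts of the theorem rest on one family of hard functions.

**Lemma 4.1.** Let $g_1,\dots,g_m\in K^\circ$ with $m\ge2$, and let $\delta_j$ be the distance from $g_j$ to the span of the others. If $\delta_1\ge\dots\ge\delta_m\ge\sqrt m/a$, then
$$\sum_{j=2}^m\Big(1+\log\frac{a\delta_j}{\sqrt m}\Big)\le16(T+1).$$

*Proof.* Define
$$N_j=1+\Big\lfloor\log_8\frac{a\delta_j}{\sqrt m}\Big\rfloor,\qquad d_j=4\epsilon\,8^{N_j},\qquad\tau(x)=\frac{\langle g_1,x\rangle}{d_1}.$$
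Then $d_1\ge d_j\ge32\epsilon$ and $\sum_jd_j^2/\delta_j^2\le(32\epsilon a)^2\le D^2/6$. The $j$th term in the lemma is at most $4N_j$. It therefore suffices to show that $N=\sum_{j\ge2}N_j$ is at most $4(T+1)$.

*The pieces.* For $j\ge2$ and a string $s\in\{\pm1\}^\ell$ with $0\le\ell\le N_j$, put $c_j(s)=d_j\sum_{k\le\ell}s_k4^{-k}$. For $\ell\ge1$, let $s^-$ be $s$ without its last bit, and define
$$\beta_{j,s}=\tfrac23d_j8^{-\ell}+2^{-\ell}s_\ell\,c_j(s^-),$$
$$P_{j,s}(x)=-2^{-\ell}s_\ell\langle g_j,x\rangle+\max\big\{\beta_{j,s}\tau(x),\ -\tfrac12d_1\tau(x)\big\}.$$
Each piece $P_{j,s}$ is convex and positively homogeneous. Since $|\beta_{j,s}|\le d_1/4$, it is at most $1$ on $K$.

If $s$ has length $\ell-1<N_j$, the larger of the pieces of its two one-bit extensions has value
$$V_{j,s}(x)=\begin{cases}2^{-\ell}\,|\langle g_j,x\rangle-c_j(s)\tau(x)|+\frac23d_j8^{-\ell}\tau(x),&\tau(x)\ge0,\\[2pt]2^{-\ell}\,|\langle g_j,x\rangle|+\frac12d_1|\tau(x)|,&\tau(x)<0.\end{cases}$$
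This value does not increase when $s$ is extended by a bit. That is clear for $\tau(x)<0$. For $\tau(x)\ge0$, it holds because $c_j$ moves by $d_j4^{-\ell}$ and $\frac12+\frac1{12}\le\frac23$. Thus
$$P_{j,s'}(x)\le V_{j,s}(x)\quad\text{for every proper extension }s'\text{ of }s.\tag{7}$$

*The function.* Draw independent uniform strings $b_j\in\{\pm1\}^{N_j}$ for $j\ge2$. Let $P$ be the maximum of $P_{j,s}$ over all $j$ and all nonempty prefixes $s$ of $b_j$. Set
$$f(x)=-1+\max\big\{0,\ 2\epsilon(1-\tau(x)),\ P(x)\big\}.$$
This function is finite and convex, and $f(0)=2\epsilon-1<0$. It is nonpositive on $K$, because $P\le1$ there and $2\epsilon(1+1/d_1)\le1$.

Let $v_1,\dots,v_m$ be the basis dual to $g_1,\dots,g_m$ in their span, so that $\|v_j\|=1/\delta_j$. Put $x^*=d_1v_1+\sum_{j\ge2}c_j(b_j)v_j$. Then $\tau(x^*)=1$, and each prefix $s$ of $b_j$ of length $\ell\ge1$ has
$$P_{j,s}(x^*)\le\tfrac23d_j8^{-\ell}-2^{-\ell}d_j\Big(4^{-\ell}-\sum_{k>\ell}4^{-k}\Big)=0.$$
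So $x^*$ is a minimizer and $f^*=-1$. The variables $c_j(b_j)$ are independent with mean zero and $|c_j(b_j)|\le d_j$, whence $\mathbb E\|x^*\|^2\le D^2/6$. Thus $f\in\mathcal F(K,D)$ with probability at least $5/6$. The method therefore succeeds on this random $f$ with probability more than $1/2$.

*The oracle.* Given $x$, order all pieces by decreasing value at $x$. Break ties in favor of shorter strings, and then by a fixed rule. Let $P_{j,s}$ be the first piece that occurs in $P$, and let $\tilde f$ be $f$ with $P$ replaced by $P_{j,s}$.

Then $\tilde f\le f$, and by homogeneity the two functions agree on the ray through $x$. Consequently each radial reformulation of $\tilde f$ lies below that of $f$ and agrees with it at $x$. A ray query for $\tilde f$ is therefore answered validly for $f$ as well. The oracle gives this answer, which depends only on $x$ and $(j,s)$.

*Counting bits.* We simulate the oracle while revealing a prefix of each $b_j$. Take the first piece in the order that is consistent with the revealed bits. By (7) and the tie rule, its string is either already revealed or extends a revealed prefix by exactly one bit. In the first case the answer is determined. In the second, reveal that bit. With conditional probability $1/2$ the piece occurs in $P$ and the answer is determined. Otherwise, repeat.

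A query thus reveals at most two bits in expectation. Treating the output $x$ as one more query, at most $2(T+1)$ bits are revealed in expectation overall.

If the output is successful, then $\tau(x)\ge1/2$ and $P(x)\le\epsilon$. After the final simulation, $P(x)$ is at least the value of every piece consistent with the revealed bits. If the revealed prefix $s$ of some $b_j$ were incomplete, we would have
$$P(x)\ge V_{j,s}(x)\ge\tfrac13d_j8^{-N_j}=\tfrac43\epsilon,$$
a contradiction. So success requires all $N$ bits to be revealed, and $N/2\le2(T+1)$. ∎

### 4.1 Proof of Theorem 1.7(a)

Assume $n\ge2$. Lengthening the shortest semi-axis to $r_2$ only shrinks the class $\mathcal F(K,D)$, so we may assume $r_1=r_2$. Let $m$ be the number of indices with $\sqrt j\,r_j\le a$. If $m\le1$, then $G(a)\le\log\sqrt2$.

Otherwise, apply Lemma 4.1 to the first $m$ axis directions, scaled to have lengths $1/r_j$. The omitted term $j=1$ equals the term $j=2$. So (2) and $m^m/m!\le e^m$ give $G(a)\le32(T+1)$. In either case, Lemma 2.3 yields
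$$G(D/\epsilon)\le\Lambda(80a)\le6400\big(2+96(T+1)\big)\le10^6(T+1).\qquad∎$$

### 4.2 Proof of Theorem 1.7(b)

For $m\le n$, choose $m$ vectors in $K^\circ$ that span a parallelepiped of largest volume. Take the one closest to the span of the others. Let $W_m$ be that span and $h_m$ that distance. Exchanging this vector cannot increase the volume, so every $g\in K^\circ$ lies within $h_m$ of $W_m$. For $m>n$, put $W_m=\mathbb R^n$ and $h_m=0$. In all cases $\dim W_m<m$. Also $h_1=1/R_K$.

Let $M=2^J$ be the least power of two with $M\ge32(T+1)$, and put $r=a/\sqrt M$. For $2\le m\le M$, either $ah_m<\sqrt m$, or Lemma 4.1 gives $\log(ah_m/\sqrt m)\le M/m$. In both cases
$$h_m\le e^{M/m}/r.\tag{8}$$

Set $Z_p=W_1+W_2+W_4+\dots+W_{2^p}$ for $0\le p\le J$, and $Z_{J+1}=\mathbb R^n$. The spaces $Y_p=Z_{p+1}\cap Z_p^\perp$, for $0\le p\le J$, decompose $\mathbb R^n$ orthogonally. We have $\dim Y_0\le1$, and $\dim Y_p\le2^{p+2}$ for $p<J$. The component in $Y_p$ of any $g\in K^\circ$ has norm at most $h_{2^p}$.

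Consider the centered ellipsoid whose semi-axes equal $\rho_0=R_K/2$ on $Y_0$ and $\rho_p=re^{-2M/2^p}$ on $Y_p$ for $p\ge1$. By (8), the square of its support function at any $g\in K^\circ$ is at most
$$\sum_{p=0}^J\rho_p^2h_{2^p}^2\le\frac14+\sum_{p=1}^Je^{-2M/2^p}<1.$$
So it lies in $K$. Using the radius $\rho_J=r/e^2$ in the definition of $\Lambda$ gives
$$\Lambda(a)\le e^4M+\log_+\frac a{R_K}+\sum_{p=1}^{J-1}2^{p+2}\,\frac{2M}{2^p}\le(e^4+8J)M+\log_+\frac a{R_K}.$$
Since $M<64(T+1)$ and $G(D/\epsilon)\le6400\,\Lambda(a)$, the claim follows. ∎

## References

[1] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory 63 (2017).

[2] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687, 2026.

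[3] K. Crammer, M. Dredze, and F. Pereira, *Exact convex confidence-weighted learning*, NIPS, 2008.

[4] K. Crammer, M. Mohri, and F. Pereira, *Gaussian margin machines*, AISTATS, 2009.

[5] E. Gladin, *Dimension-adaptive accuracy certificates for convex optimization*, arXiv:2610.11448, 2026.

[6] J. Grand-Clément, J. Kwon, and F. Orabona, *Conic-lifting for learning-rate-free convex optimization*, arXiv:2610.39531, 2026.

[7] B. Grimmer, *Radial subgradient method*, SIAM J. Optim. 28 (2018).

[8] B. Grimmer, *Radial duality part II: applications and algorithms*, Math. Program. 205 (2024); arXiv:2104.11185.

[9] Y. Li and P. M. Long, *The relaxed online maximum margin algorithm*, Machine Learning 46 (2002).

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

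[11] D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates*, arXiv:2609.20701, 2026.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] A. B. J. Novikoff, *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata, 1962.

[14] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.

[15] J. Renegar, *"Efficient" subgradient methods for general convex optimization*, SIAM J. Optim. 26 (2016).

[16] A. Rodomanov and Y. Nesterov, *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Program. 199 (2023), 305–341.

[17] T. Samakhoana and B. Grimmer, *Scalable projection-free optimization methods via multiradial duality theory*, arXiv:2403.13688, 2024.

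[18] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, *The method of inscribed ellipsoids*, Dokl. Akad. Nauk SSSR 298 (1988), 1081–1085.
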